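# Learning Consumer Tastes in Many Attributes: Sales, Surveys, and the Geometry of Substitution

Claude

*Autonomous unpublished manuscript*

How much profit does a firm lose because it sees what consumers buy and not what they want? We study this question in the locational model of Ulu, Honhon, and Alptekinoğlu (2012), with $k$ product attributes and an arbitrary unknown taste distribution on a bounded region. In each period the firm chooses the number, locations, and prices of its products, and it may pay to ask a consumer for his ideal product. We bound the $T$-period regret of optimal Bayesian learning under the least favorable prior, up to logarithmic factors.

The answer depends on the norm with which consumers measure mismatch. For every $\ell_q$ norm with $1<q<\infty$, regret is of order $T^{(k+1)/(k+2)}$ with sales alone and $T^{(2k+1)/(3k+2)}$ with paid surveys. For the city-block norm and every other polyhedral norm, it is of order $T^{3/5}$ with paid surveys, whatever $k$ is. With sales alone it then lies between $T^{2/3}$ and $T^{3/4}$, provided that test products may be located freely and sold below cost. The lower bounds assume that the fixed cost of a product is not too large and the taste region is not too small. Surveys alone cannot beat $T^{2/3}$, so combining the two sources improves on either, even with one attribute.

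*Subject classifications:* product assortment; product positioning; Bayesian learning; censored information; regret.

## 1. Introduction

A soft drink has a level of sweetness, of acidity, and of carbonation, and consumers disagree about all three. A firm entering the category can learn their tastes by offering products and watching what sells. A sale, however, shows only which available product a consumer liked best. Asking him what he wanted reveals more, but costs money. How much is lost by relying on sales? How many consumers should be asked? Do the answers change as attributes are added?

Ulu, Honhon, and Alptekinoğlu (2012), hereafter UHA, formulate learning from sales as a Bayesian dynamic program on a Hotelling line with finitely many known consumer locations. They prove that the optimal assortment is never less informative than the myopic one. They call the gain from observing tastes directly the *value of proactive learning*, compute it in examples, and point out that questioning every consumer is expensive. They also raise unknown locations and multiple attributes as extensions. We take up these issues together.

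Our measure is *regret*, the expected profit lost relative to a firm that knows the taste distribution. Table 1 gives its growth exponent in the horizon $T$, for the optimal policy under the least favorable prior.

**Table 1.** Regret exponents with $k$ attributes, ignoring logarithmic factors.

| Mismatch norm | Free surveys | Paid surveys | Sales only |
|---|---|---|---|
| One attribute | $1/2$ | $3/5$ | $2/3$ |
| $\ell_q$, $1<q<\infty$ | $1/2$ | $\frac{2k+1}{3k+2}$ | $\frac{k+1}{k+2}$ |
| City-block, $k=2$ | $1/2$ | $3/5$ | $2/3$ |
| Any polyhedral norm | $1/2$ | $3/5$ | in $[2/3,\,3/4]$ |

*Note.* In the units of §2, the upper bounds hold for every fixed cost $f>0$ and taste radius $L$. The lower bounds assume $f<1/(k+1)$ and $L\ge3$. The last two sales-only upper bounds use test products located outside the taste region and sold below cost.

Three findings emerge. First, under Euclidean distance the cost of censoring approaches linear growth as attributes are added, although a firm that observes tastes has square-root regret in every dimension. The number of products does not affect the exponent.

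Second, this effect is caused by curvature. If mismatches in different attributes add up, as under the city-block norm, the exponent never exceeds $3/4$. The distinction has a behavioral counterpart: city-block distance is associated with attributes that people perceive separately, and Euclidean distance with attributes that they perceive as a whole (Shepard 1964).

Third, surveys and sales are complements. Neither can beat $T^{2/3}$ alone, but together they do. Surveys compare similar assortments accurately, because few consumers behave differently under the two. Sales settle the comparisons between dissimilar assortments. Posterior sampling with randomly timed surveys attains the optimal rate.

Most research on dynamic assortments with learning concerns a given list of products (Caro and Gallien 2007, Sauré and Zeevi 2013, Agrawal et al. 2019). The closest paper is den Boer et al. (2024), which obtains regret $T^{1/2+o(1)}$ for pricing and positioning in a Hotelling model with unknown parameters. Our lower bounds show that this rate is impossible for unrestricted taste distributions. Our sales-only rate for one attribute parallels the $T^{2/3}$ rate for posted pricing (Kleinberg and Leighton 2003). Treating discretized $n$-product assortments as unrelated arms, as in Lipschitz bandits (Kleinberg et al. 2008), gives only the exponent $1-1/(n(k+1)+2)$. In newsvendor problems, by contrast with ours, censoring has little effect on regret (Besbes and Muharremoglu 2013, Lugosi et al. 2017). Learning with limited or paid observations is studied by Cesa-Bianchi et al. (2005) and Seldin et al. (2014).

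We use several known ideas. Proposition 1 extends the information-theoretic analysis of Russo and Van Roy (2016) to two sources of data. The contrast between boxes and balls, and the Fourier method behind it, come from discrepancy theory (Beck and Chen 1987). Castiglioni et al. (2026) show that about $\varepsilon^{-3}$ one-bit queries suffice to learn a multivariate distribution function on a grid in any fixed dimension. Our $T^{3/4}$ bound rests on this fact, which we reprove, and on a way to implement the queries by assortments.

We describe consumer choice in §2 and study single-period profits in §3. We prove the upper bounds in §4 and the lower bounds in §5. Extensions appear in §6 and concluding remarks in §7.

## 2. Consumer Choice Model

Products and tastes are points of $\mathbb R^k$. A consumer at $y$ obtains utility $\bar p-p-d\|y-x\|$ from a product with location $x$ and price $p$, where $\|\cdot\|$ is a known norm. The unit cost is $c<\bar p$. We choose units so that $\bar p-c=1$ and $d=1$, and describe a price by the *radius* $\rho=\bar p-p\ge0$. The product then gives utility $\rho-\|y-x\|$ and earns margin $1-\rho$. Balls are taken in the norm $\|\cdot\|$, and $|\cdot|$ denotes Euclidean length.

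An *assortment* $a$ is a finite list of products $(x_i,\rho_i)$. Locations are unrestricted, and radii may exceed one. A consumer buys a product of highest utility if that utility is nonnegative, with ties going to the earliest product in the list. The buyers of a product form its *segment*. Let $g_a(y)$ be the margin earned from a consumer at $y$, with $g_a(y)=0$ if he buys nothing.

Tastes follow a Borel probability distribution $\theta$ on $Y=\{y:\|y\|\le L\}$. One consumer arrives per period; larger markets are treated in §6. Each product offered costs $f>0$ per period. An assortment with $n$ products therefore earns

$$r(a,\theta)=\int g_a\,d\theta-fn,\qquad\text{and we set}\quad r^*(\theta)=\sup_a r(a,\theta).$$

**DEFINITION 1.** The norm is

(a) *polyhedral* if $\|y\|=\max_{v\in V}v\cdot y$ for a finite set $V$, which we take to be minimal;

(b) *curved* if $k=1$ or its unit sphere contains a nonempty, relatively open $C^\infty$ piece with nonzero Gaussian curvature;

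(c) *regular* if, for some $C$, any $m\ge1$ sets of the forms $\{y:\|y-x\|\le t\}$ and $\{y:\|y-x\|-\|y-x'\|\le t\}$ produce at most $Cm^k$ membership patterns.

**EXAMPLE 1.** The city-block norm $\ell_1$ is polyhedral, with $V=\{-1,1\}^k$. For $1<q<\infty$, the norm $\ell_q$ is curved, as the part of its sphere with positive coordinates shows. It is also regular. Indeed, $m$ members of a family of subsets of $\mathbb R^k$ definable in an o-minimal structure produce $O(m^k)$ patterns (Basu 2010). The norm $\ell_q$ is definable in the real exponential field, which is o-minimal (Wilkie 1996). The same argument covers every semialgebraic norm.

Throughout, constants $C$ may change from line to line. They depend only on the norm, $L$, $f$, and the survey cost introduced in §4. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log T$. For polyhedral norms these powers grow with $|V|$. We take $T$ to be large.

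## 3. Single-Period Problem

Profit is discontinuous in locations and prices. Nevertheless, a finite class of assortments suffices. For $0<\eta\le1/2$, fix a minimal $\eta$-net of the ball of radius $L+1$. Let $\mathcal A_\eta$ consist of the assortments with at most $1/f$ products, locations in the net, and radii in $\eta\mathbb Z\cap[0,1]$. Then $\log|\mathcal A_\eta|\le C\log(1/\eta)$, and $0\le g_a\le1$ for $a\in\mathcal A_\eta$.

Write $a+\zeta$ for $a$ with every location shifted by $\zeta$. The next lemma gives larger discounts to dearer products, a familiar device in mechanism design (see Balcan et al. 2008).

**LEMMA 1.** *For every assortment $a$ there is $a'\in\mathcal A_\eta$ such that $r(a'+\zeta,\theta)\ge r(a,\theta)-6\eta/f$ for all $\theta$ and all $\|\zeta\|\le\eta$.*

**PROOF.** Deleting all products that have negative margin or cannot sell in $Y$ does not lower profit. If more than $1/f$ products remain, profit is negative and we take $a'$ empty. Otherwise, label the products so that $\rho_1\ge\dots\ge\rho_n$. Move each $x_i$ to a nearest net point, and replace $\rho_i$ by $\rho_i+5i\eta$, rounded up to a multiple of $\eta$.

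After the shift by $\zeta$, the utility of product $i$ has risen by an amount in $[(5i-2)\eta,(5i+3)\eta)$. A former buyer of $i$ therefore buys some $j\ge i$. Every radius has risen by at most $6n\eta$, so the margin from any consumer, including a former nonbuyer, falls by at most $6n\eta$. Finally, delete the products whose new radius exceeds one. $\square$

Under a polyhedral norm, all segments can be assembled from a common family of sets that overlap little.

**LEMMA 2.** *Let the norm be polyhedral, and let $\mathcal A$ be $\mathcal A_{1/T}$ or a translate of it. There are a finite family $\mathcal D$ of sets and a number $\Lambda\le C(\log T)^{|V|}$ such that:*

(a) *every point belongs to at most $\Lambda$ members of $\mathcal D$;*

(b) *every $g_a$, $a\in\mathcal A$, is a linear combination, with coefficients in $[0,1]$, of the indicators of at most $\Lambda$ disjoint members of $\mathcal D$.*

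**PROOF.** For each $v\in V$, introduce the coordinates

$$z^v(y)=\big((v-v')\cdot y\big)_{v'\in(V\cup\{0\})\setminus\{v\}}.$$

Consider the buyers of product $i$ for whom $v$ is the first maximizer of $v\cdot(y-x_i)$, in a fixed order on $V$. Being the first maximizer is decided by comparing coordinates of $z^v(y)$ with constants. So is nonnegative utility, which reads $v\cdot y\le\rho_i+v\cdot x_i$. Product $i$ beats product $j$ exactly when some $v'\in V$ satisfies

$$(v-v')\cdot y\le\rho_i-\rho_j+v\cdot x_i-v'\cdot x_j,$$

with strict inequality if $j$ precedes $i$. These buyers therefore form a disjoint union of at most $C$ boxes in the coordinates $z^v$.

The constants arising from all of $\mathcal A$ cut each axis into at most $2^J$ points and open intervals, where $J\le C\log T$. Number these pieces consecutively and group them into dyadic intervals. Let $\mathcal D$ contain all products of dyadic intervals, for all $v$. A point lies in at most $|V|(J+1)^{|V|}$ such *dyadic boxes*. Each box above is a disjoint union of at most $(2J)^{|V|}$ of them. $\square$

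We measure the richness of a class of assortments by its effective dimension, in the sense used in kernel regression (Zhang 2005). We allow randomized assortments, for which $g_b(y)$ denotes the expected margin.

**DEFINITION 2.** Let $\mathcal B$ be a finite class of possibly randomized assortments with margins in $[0,1]$. Given distributions $P$ on $Y$ and $q$ on $\mathcal B$, define an operator on $L^2(P)$ by $\Sigma h=\sum_bq_b\langle h,g_b\rangle g_b$. The *effective dimension* is

$$D(\lambda)=\sup_{P,q}\operatorname{tr}\big[\Sigma(\Sigma+\lambda)^{-1}\big]\quad(\lambda>0),\qquad D(0)=\sup_{P,q}\operatorname{rank}\Sigma .$$

**LEMMA 3.** *Let $\mathcal B=\mathcal A_{1/T}$ and $0<\lambda\le1$. Then $D(\lambda)\le1/\lambda$. If the norm is regular, $D(\lambda)\le C(\lambda^{-1}\log T)^{k/(k+1)}$. If it is polyhedral, $D(\lambda)\le2\Lambda\lambda^{-1/2}$.*

**PROOF.** Fix $P$, $q$, and a finite-dimensional subspace $W\subseteq L^2(P)$. The eigenvalues of $\Sigma$ after the largest $\dim W$ sum to at most $\sum_bq_b\operatorname{dist}(g_b,W)^2$. Hence

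$$\operatorname{tr}\big[\Sigma(\Sigma+\lambda)^{-1}\big]\le\dim W+\frac1\lambda\sum_bq_b\operatorname{dist}(g_b,W)^2. \tag{1}$$

Taking $W=\{0\}$ proves the first claim.

For a regular norm we use random sampling, as in Haussler and Welzl (1987). Draw $b_1,\dots,b_m$ independently from $q$, and partition $Y$ by the value of $(g_{b_1}(y),\dots,g_{b_m}(y))$. Regularity gives at most $Cm^k$ parts. It also shows that the full vector $(g_b(y))_{b\in\mathcal B}$ takes at most $C|\mathcal B|^k\le T^C$ values.

Two points with $q\{b:g_b(y)\ne g_b(y')\}>\tau$ fall in the same part with probability at most $e^{-m\tau}$. Take $\tau=C(\log T)/m$ with $C$ large. A union bound over pairs of full vectors shows that some draw separates all such points. For that draw, let $W$ be the functions that are constant on each part. Approximating $g_b$ by its value at a fixed representative of each part gives $\sum_bq_b\operatorname{dist}(g_b,W)^2\le\tau$. Now use (1) with $m=\lceil(\lambda^{-1}\log T)^{1/(k+1)}\rceil$.

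For a polyhedral norm, let $W$ be spanned by the indicators of the dyadic boxes with $P$-mass at least $\sqrt\lambda$. Lemma 2(a) gives $\dim W\le\Lambda/\sqrt\lambda$. Lemma 2(b) gives $\operatorname{dist}(g_b,W)^2\le\Lambda\sqrt\lambda$. Apply (1). $\square$

Without surveys we need an exact bound on dimension. A suitably chosen random shift of the assortment provides one.

**LEMMA 4.** *For any norm and $1/T\le\eta\le1/2$, there is a random vector $\zeta$ with $\Pr(\|\zeta\|>\eta)\le C/T$ such that the class $\{a+\zeta:a\in\mathcal A_\eta\}$ has $D(0)\le(C\eta^{-1}\log T)^k$.*

**PROOF.** Choose $A$ so that $[-A,A]^k$ contains the ball of radius $2L+2$. Let the coordinates of $\zeta$ be independent, with density on $[-A,A]$ proportional to

$$\varphi(u)=\left(\frac{\sin(M\pi u/2A)}{M\sin(\pi u/2A)}\right)^{2j},\qquad j=\lceil2\log T\rceil .$$

This is a nonnegative trigonometric polynomial of period $2A$ and degree $j(M-1)$. Since $\varphi(0)=1$, its mean is at least $1/(2jM)$. Also, $\varphi(u)\le4^{-j}$ for $2A/M\le|u|\le A$. Each coordinate therefore exceeds $2A/M$ in absolute value with probability at most $2jM4^{-j}$. Taking $M=\lceil C/\eta\rceil$ gives the tail bound.

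The function $g_a$ vanishes outside the ball of radius $L+2$. For $y\in Y$, the expected margin $\mathbb E\,g_a(y-\zeta)$ is thus proportional to

$$\int g_a(z)\prod_{i=1}^k\varphi(y_i-z_i)\,dz .$$

As functions of $y$, these integrals all lie in one space of trigonometric polynomials, of dimension at most $(2jM)^k$. $\square$

## 4. Multiperiod Model with Learning

The distribution $\theta$ is drawn once from a prior $\pi$. In each of $T$ periods, the firm offers an assortment, a consumer is drawn independently from $\theta$, and the firm sees what he buys, if anything. It may then pay $s\in[0,\infty]$ to *survey* him, which reveals his location.

Let $v_T^s(\pi)$ be the supremum, over policies, of expected total profit net of survey costs. The cases $s=0$ and $s=\infty$ are the uncensored and censored information cases of UHA, without discounting. We study

$$R_T^s=\sup_\pi\Big\{T\,\mathbb E_\pi[r^*(\theta)]-v_T^s(\pi)\Big\}.$$

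### 4.1. Posterior Sampling with Random Surveys

Fix a class $\mathcal B$ as in Definition 2. Let $b^*$ be its most profitable member under $\theta$, with ties broken in a fixed way. Consider the policy that, in each period, draws an assortment from the posterior distribution of $b^*$ and independently surveys with probability $\lambda$.

**PROPOSITION 1.** *Let $H=\log|\mathcal B|$ and $0<\lambda\le1$. For every prior, the expected loss of this policy relative to always offering $b^*$, before survey costs, is at most*

$$3\sqrt{T\,D(\lambda)H}+6\lambda^{-3/2}H .$$

*For $\lambda=0$, it is at most $3\sqrt{T\,D(0)H}$.*

**PROOF.** Condition on the history before period $t$. Let $q$ be the distribution of $b^*$ and $P$ the expectation of $\theta$. For $q_a>0$, let $P_a$ be the expectation of $\theta$ given $b^*=a$. Since $P=\sum_aq_aP_a$, the function $h_a=dP_a/dP-1$ exists and is bounded. The offered assortment has the same distribution as $b^*$, so fixed costs cancel. The expected loss in the period is therefore

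$$\delta_t=\sum_aq_a\langle h_a,g_a\rangle,$$

where inner products and function norms are taken under $P$.

Put $S_a=\langle h_a,\Sigma h_a\rangle=\sum_bq_b\langle h_a,g_b\rangle^2$ and $K_a=\mathrm{KL}(P_a\,\|\,P)$. Let $I_t$ be the mutual information between $b^*$ and everything observed in the period. Then

$$I_t\ge2\sum_aq_aS_a,\qquad I_t\ge\lambda\sum_aq_aK_a. \tag{2}$$

The first inequality is Pinsker's inequality, applied to the realized margin. The second counts only the information in the survey.

A survey is weak evidence about the square of a large likelihood ratio, so we split $h_a$ into $h_a'=h_a\mathbf 1\{h_a\le1\}$ and $h_a''=h_a-h_a'$. For $h\ge-1$ we have $(1+h)\log(1+h)-h\ge\min(h^2,|h|)/3$. Consequently,

$$\|h_a'\|_2^2+\|h_a''\|_1\le3K_a. \tag{3}$$

Let $\ell_a=\langle g_a,(\Sigma+\lambda)^{-1}g_a\rangle$. Then $\ell_a\le1/\lambda$ and $\sum_aq_a\ell_a\le D(\lambda)$. Since $|\langle h_a'',g_b\rangle|\le\|h_a''\|_1$ for every $b$, the Cauchy–Schwarz and triangle inequalities give

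$$\langle h_a',g_a\rangle\le\sqrt{\ell_a}\,\langle h_a',(\Sigma+\lambda)h_a'\rangle^{1/2}\le\sqrt{\ell_a}\Big(\sqrt{S_a}+\|h_a''\|_1+\sqrt\lambda\,\|h_a'\|_2\Big).$$

Adding $\langle h_a'',g_a\rangle$ and using (3), we obtain

$$\langle h_a,g_a\rangle\le\sqrt{\ell_a}\Big(\sqrt{S_a}+\sqrt{3\lambda K_a}\Big)+6\lambda^{-1/2}K_a .$$

Average over $a$, and apply Cauchy–Schwarz and (2). The result is

$$\delta_t\le3\sqrt{D(\lambda)I_t}+6\lambda^{-3/2}I_t .$$

The chain rule gives $\sum_t\mathbb E I_t\le H$, and the first claim follows from Jensen's inequality.

If $\lambda=0$, define $\ell_a$ with the pseudoinverse of $\Sigma$, whose range contains $g_a$. Then $\langle h_a,g_a\rangle\le\sqrt{\ell_aS_a}$ and $\sum_aq_a\ell_a=\operatorname{rank}\Sigma$. The same steps apply without splitting $h_a$. $\square$

### 4.2. Test Assortments Under Polyhedral Norms

When the norm is polyhedral, the firm can design assortments that measure the dyadic boxes of Lemma 2.

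**PROPOSITION 2.** *For a polyhedral norm, $R_T^\infty=\tilde O(T^{3/4})$. For the city-block norm with $k=2$, $R_T^\infty=\tilde O(T^{2/3})$.*

**PROOF.** Translate $\mathcal A_{1/T}$ by a single vector drawn uniformly from the ball of radius $1/T$. By Lemma 1, restricting to this class costs $O(1)$ in total. Almost surely, all hyperplanes that bound its dyadic boxes have zero $\theta$-mass.

*Measuring a box.* Since $V$ is minimal, each $v\in V$ has a point $x_v$ with $v\cdot x_v>v'\cdot x_v+2L$ for all other $v'\in V$. We may also require $\|x_v\|\ge4L+2$. A product at $-x_v$ with radius $\|x_v\|+\alpha_v$ gives every $y\in Y$ the utility

$$\alpha_v-v\cdot y. \tag{4}$$

Given $v$ and thresholds $t=(t_{v'})$, offer one such product for each member of $V$, listing $v$ first. Set $\alpha_v=t_0$ and $\alpha_{v'}=t_0-t_{v'}$. The buyers of the first product are exactly those with $z^v(y)\le t$.

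Thresholds may be clipped to $[-2L-1,2L+1]$, so these assortments lose at most $C$ per period. The mass of a box is a signed sum of $2^{|V|}$ such purchase probabilities. By Hoeffding's inequality, a *test* lasting $C\varepsilon^{-2}\log T$ periods estimates it within $\varepsilon$, with failure probability at most $T^{-2}$.

*Choosing which boxes to test.* A *child* of a dyadic box is obtained by halving one side. In each coordinate system, give the whole space estimate one and declare it *heavy*. Proceed from parents to children. Test a box if it has a heavy parent, and declare it heavy if its estimate is at least $2\varepsilon$. Untested boxes receive estimate zero.

There are at most $T$ tests, so failures contribute $O(1)$ to expected regret. Suppose that none fails. A heavy box then has mass at least $\varepsilon$. By Lemma 2(a), at most $\Lambda/\varepsilon$ boxes are heavy, so at most $2|V|\Lambda/\varepsilon$ are tested. By induction from parents to children, every box that is not heavy has mass at most $3\varepsilon$. All estimates are thus accurate within $3\varepsilon$, and Lemma 2(b) gives every profit in the class within $3\Lambda\varepsilon$.

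Offer the assortment with the highest estimated profit in all remaining periods. The regret is $\tilde O(\varepsilon^{-3}+\varepsilon T)$, and $\varepsilon=T^{-1/4}$ proves the first claim.

*The city-block plane.* After a linear change of coordinates, the norm is $\max(|y_1|,|y_2|)$ and balls are squares. By the proof of Lemma 2, each segment is a disjoint union of at most $C$ bounded convex polygons with horizontal, vertical, and diagonal edges. Up to null sets, such a polygon is a signed sum of the regions lying below its nonvertical edges. Each of these regions is a box in one of the coordinate systems $(y_1,y_2)$, $(y_1,y_2-y_1)$, and $(y_1,y_2+y_1)$.

Build dyadic boxes in these three systems from the coordinates of all polygon vertices, clipping each axis to a bounded range that covers $Y$. With $\Lambda=O(\log^2T)$, every point lies in at most $\Lambda$ boxes. Almost everywhere, each $g_a$ is a combination of at most $\Lambda$ box indicators with coefficients in $[-1,1]$.

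These boxes can be measured without subtraction. A rectangle is the no-purchase set of four products of the form (4). A parallelogram $\{0\le y_1\le u,\ 0\le y_2-y_1\le w\}$, cut at heights $u$ and $\max(u,w)$, splits into at most one rectangle and two other pieces. Each other piece is the intersection of a square with a strip that has one edge along the square's diagonal. The third coordinate system is symmetric to the second.

To measure such a piece, offer the square together with two copies shifted by $(-t,t)$ and $(t',-t')$, where $t,t'>0$. Because $2\|y\|=|y_1+y_2|+|y_2-y_1|$, the original product sells on the part of its square where $-t'\le y_2-y_1\le t$, in coordinates centered on it. Take one of $t,t'$ equal to the width of the strip and the other equal to $e^{-T}$. There are at most $T^C$ possible extra slivers. By the random translation, each has expected mass at most $CTe^{-T}$, so their effect on regret is $O(1)$.

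Every box mass is now a sum of at most three observable probabilities. A child of a heavy box with estimate $\hat p$ has mass at most $2\hat p$. By Bernstein's inequality, its test needs only $C\hat p\,\varepsilon^{-2}\log T$ periods. The estimates of all heavy boxes sum to at most $2\Lambda$. Regret is therefore $\tilde O(\varepsilon^{-2}+\varepsilon T)$, and we take $\varepsilon=T^{-1/3}$. $\square$

### 4.3. Regret of the Optimal Policy

**THEOREM 1.** *Fix a norm on $\mathbb R^k$, $L>0$, and $f>0$.*

(a) *$R_T^0=\tilde O(T^{1/2})$.*

(b) *For $0<s<\infty$, $R_T^s=\tilde O(T^{(2k+1)/(3k+2)})$ if the norm is regular, and $R_T^s=\tilde O(T^{3/5})$ if it is polyhedral.*

(c) *$R_T^\infty=\tilde O(T^{(k+1)/(k+2)})$. In addition, $R_T^\infty=\tilde O(T^{3/4})$ for a polyhedral norm, and $R_T^\infty=\tilde O(T^{2/3})$ for the city-block norm with $k=2$.*

**PROOF.** For (a) and (b), apply Proposition 1 to $\mathcal A_{1/T}$. By Lemma 1,

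$$R_T^s\le s\lambda T+\tilde O\Big(\sqrt{T\,D(\lambda)}+\lambda^{-3/2}\Big). \tag{5}$$

Taking $\lambda=1$ proves (a).

For (b), Lemma 3 gives $D(\lambda)=\tilde O(\lambda^{-\kappa/(\kappa+1)})$, with $\kappa=k$ in the regular case and $\kappa=1$ in the polyhedral case. Set $\lambda=T^{-(\kappa+1)/(3\kappa+2)}$. The first two terms of (5) are then $\tilde O(T^{(2\kappa+1)/(3\kappa+2)})$. So is the third, because $3(\kappa+1)/2\le2\kappa+1$.

For (c), apply Proposition 1 with $\lambda=0$ to the class of Lemma 4, drawing a fresh shift in each period. By Lemma 1, the best member of this class loses at most $C\eta$ per period. Hence $R_T^\infty=\tilde O(\eta T+\sqrt{T\eta^{-k}})$, and we take $\eta=T^{-1/(k+2)}$. The remaining claims are Proposition 2. $\square$

## 5. Limits to Learning

We now construct a market in which many product positions are equally good, and hide a slightly better position among them. The firm may search with any assortment, including one with many tiny segments. We must therefore bound the information in every assortment by its cost.

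Throughout this section, $f<1/(k+1)$ and $L\ge3$. We put $\kappa=k$ if the norm is curved and $\kappa=1$ otherwise.

### 5.1. A Market with Many Equally Good Positions

Let $\rho_*=k/(k+1)$, $u_*=(k+1)f$, and $\gamma=u_*/\rho_*^k$. Choose $\rho_0\in(\rho_*,1)$ so that $w=\gamma\rho_0^k<\min(1,2u_*)$. Let $B$ be the ball of radius $\rho_0$ about the origin. The distribution $\theta_0$ spreads mass $w$ uniformly on $B$ and puts mass $1-w$ at a point $y^\circ$ with $\|y^\circ\|=3$.

Set $r_0=\max(0,1-w-f)$. For an assortment with $n$ products, define

$$\Delta(a)=r_0+fn-\int\max(g_a,0)\,d\theta_0\ \le\ r_0-r(a,\theta_0).$$

**LEMMA 5.** *We have $\Delta\ge0$ and $r^*(\theta_0)=r_0$. Moreover, there is $c_0>0$ such that:*

(a) *if $\Delta(a)\ge c_0$, then $n+1\le4\Delta(a)/c_0$;*

(b) *if $\Delta(a)<c_0$, then at most one product's ball meets $B$. Such a product has radius below one, and its segment has mass between $w/2$ and $(u_*+w)/2$.*

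**PROOF.** At most one product sells to $y^\circ$ at a positive margin. Its ball misses $B$, and it earns at most $r_0$ net of its fixed cost. Call all other products *ordinary*.

If the segment of an ordinary product has mass $u$ in $B$, its radius is at least $(u/\gamma)^{1/k}$. Its contribution to $\int\max(g_a,0)\,d\theta_0$ is therefore at most $u\big(1-(u/\gamma)^{1/k}\big)$. On $[0,w]$, this expression has maximum $f$, attained only at $u=u_*$. Thus each ordinary product has a nonnegative shortfall from $f$, and $\Delta(a)$ is at least the sum of these shortfalls. This proves $\Delta\ge0$. The profit $r_0$ is attained by serving only $y^\circ$ or by offering nothing.

Choose $c_0\in(0,f)$ so that a shortfall below $c_0$ forces $w/2<u<(u_*+w)/2$. At most one segment can have $u>w/2$. Hence $\Delta(a)\ge c_0(n-2)$, which gives (a). If $\Delta(a)<c_0$, there is at most one ordinary product, and its margin is positive. This gives (b). $\square$

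### 5.2. A Hidden Niche

We move a small mass of consumers across a sphere of radius $\rho_*$. In polar coordinates $y=te$, with $\|e\|=1$, write Lebesgue measure as $t^{k-1}dt\,d\sigma_0(e)$. If $\kappa=1$, let $\sigma=\sigma_0$. Otherwise, let $\sigma$ be $\sigma_0$ times a nonzero, nonnegative smooth function with compact support in the curved piece. For every monomial $Q$ of degree at most $k$,

$$\Big|\int Q(e)\exp(-i\xi\cdot e)\,d\sigma(e)\Big|\le C|\xi|^{-(\kappa-1)/2}. \tag{6}$$

For $\kappa=1$ this is immediate. For $\kappa=k$ it is the classical decay estimate for a smooth, compactly supported density on a smooth hypersurface with nonzero Gaussian curvature (Stein 1993, Chapter VIII, §3, Theorem 1).

Fix a smooth function $\Psi$ supported in $[-1,1]$ with $\Psi^{(k-1)}(0)>0$. For an amplitude $\beta\in(0,1]$ and a width $0<\omega\le(\rho_0-\rho_*)/2$, define a signed measure $\nu$ by

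$$\int F\,d\nu=\beta\iint F(te)\,\Psi^{(k)}\Big(\frac{t-\rho_*}{\omega}\Big)\,dt\,d\sigma(e).$$

Its total mass is zero. Its density is $O(\beta)$ and is supported on a shell of volume $O(\omega)$. We scale $\Psi$ once so that this density is always at most half the density of $\theta_0$ on $B$ in absolute value.

Let $x$ be uniform on the ball of radius $(\rho_0-\rho_*)/2$, and let $\nu_x$ be $\nu$ translated by $x$. Then $\nu_x$ is supported in $B$, and $\theta_x=\theta_0+\nu_x$ is a probability distribution on $Y$. The product $(x,\rho_*)$ breaks even under $\theta_0$. Therefore

$$r^*(\theta_x)\ge r_0+\varepsilon,\qquad \varepsilon=(1-\rho_*)\,\nu\{\|y\|\le\rho_*\}=c_1\beta\omega, \tag{7}$$

for a constant $c_1>0$. We write $\mathbb E_x$ for the average over $x$.

**LEMMA 6.** (a) *For every Borel set $S$, $\mathbb E_x[\nu_x(S)^2]\le C\beta^2\omega^{\kappa+1}\theta_0(S)$.*

(b) *For every ball $S$ of radius at most one, $\mathbb E_x[\nu_x(S)^2]\le C\beta^2\omega^{\kappa+2}$.*

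**PROOF.** Let $G(t)=\int\exp(-it\xi\cdot e)\,d\sigma(e)$. On the support of $\nu$ we have $t\ge1/4$, so (6) gives $|G(t)|\le C|\xi|^{-(\kappa-1)/2}$ and $|G^{(k)}(t)|\le C|\xi|^{k-(\kappa-1)/2}$. We can estimate the Fourier transform of $\nu$ either directly or after $k$ integrations by parts in $t$. This yields

$$|\hat\nu(\xi)|\le C\beta\omega\,|\xi|^{-(\kappa-1)/2}\min\{1,(\omega|\xi|)^k\}\le C\beta\,\omega^{(\kappa+1)/2}\min\{1,\omega|\xi|\}.$$

For bounded $S$, the function $x\mapsto\nu_x(S)$ is a convolution. Since $x$ has bounded density, Plancherel's theorem gives

$$\mathbb E_x[\nu_x(S)^2]\le C\beta^2\omega^{\kappa+1}\int\min\{1,\omega^2|\xi|^2\}\,\big|\widehat{\mathbf 1_S}(\xi)\big|^2d\xi. \tag{8}$$

For (a), replace $S$ by $S\cap B$. The integral is then at most $C\operatorname{vol}(S\cap B)\le C\theta_0(S)$.

For (b), let $U$ be a centered Gaussian vector with covariance $\omega^2I$. We have $\min\{1,\omega^2|\xi|^2\}\le C\,\mathbb E|1-\exp(i\xi\cdot U)|^2$. By Plancherel's theorem again, the integral in (8) is at most

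$$C\,\mathbb E\operatorname{vol}\big(S\,\triangle\,(S+U)\big)\le C\,\mathbb E|U|\le C\omega.\qquad\square$$

**LEMMA 7.** *There are $\omega_0,c_2>0$ with the following property. Let $\omega\le\omega_0$. Suppose that, under $\theta_0$, a policy has regret at most $\varepsilon T$ and takes at most $N$ surveys in expectation. If*

$$\beta^2\big(T\omega^{\kappa+2}+N\omega\big)\le c_2, \tag{9}$$

*then its regret under $\theta_x$, averaged over $x$, is at least $\varepsilon T/4$.*

**PROOF.** Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the full history under $\theta_0$ and $\theta_x$. We bound $\mathbb E_x\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)$ by the chain rule, treating purchases and surveys in turn. Put $h_x=d\nu_x/d\theta_0$, so that $|h_x|\le1/2$. On this range, $h-h^2\le\log(1+h)\le h$.

*Purchases.* An assortment partitions $Y$ into $n$ segments and a no-purchase set. The divergence of the observed choice is at most $\sum_S\nu_x(S)^2/\theta_0(S)$, summed over the parts with positive mass. If $\Delta(a)\ge c_0$, Lemmas 5(a) and 6(a) bound its average by $C\beta^2\omega^{\kappa+1}\Delta(a)$.

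If $\Delta(a)<c_0$, Lemma 5(b) applies. Either the choice carries no information, or $B$ is split by one ball into two parts whose masses are bounded away from zero. Lemma 6(b) then gives the bound $C\beta^2\omega^{\kappa+2}$. In all cases, the average divergence is at most

$$C\beta^2\omega^{\kappa+1}\big(\omega+\Delta(a)\big). \tag{10}$$

*Surveys.* Suppose the consumer is known to lie in the part $S$, and let $\mathbb E_S$ denote expectation under $\theta_0(\cdot\mid S)$. A survey adds the divergence

$$\log(1+\mathbb E_Sh_x)-\mathbb E_S\log(1+h_x)\le\mathbb E_Sh_x^2 .$$

For every $y$ we have $\mathbb E_x[h_x(y)^2]\le C\beta^2\omega$. Each survey thus adds at most $C\beta^2\omega$ on average, however the firm selects whom to ask.

Under $\mathbb P_0$, the expected sum of $\Delta(a_t)$ is at most $\varepsilon T\le c_1\omega T$. Hence

$$\mathbb E_x\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)\le C\beta^2\big(T\omega^{\kappa+2}+N\omega\big)\le1/8,$$

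if $c_2$ is small enough.

*Regret.* Call $a$ *good for $x$* if $r(a,\theta_x)\ge r_0+\varepsilon/2$. If $\Delta(a)\ge c_0$, then $r(a,\theta_x)\le r_0-c_0+C\omega$, so $a$ is never good when $\omega_0$ is small. If $\Delta(a)<c_0$ and no product's ball meets $B$, it is again never good. Otherwise $r(a,\theta_x)\le r_0+|\nu_x(S)|$ for a fixed ball $S$ of radius below one. By Lemma 6(b) and Markov's inequality, $a$ is then good for a fraction at most $C\omega^\kappa\le1/4$ of the values of $x$.

Let $Z_x$ be the fraction of periods whose assortment is good for $x$. Its expectation under $\mathbb P_0$, averaged over $x$, is at most $1/4$. By Pinsker's and Jensen's inequalities, the corresponding average under $\mathbb P_x$ is at most $1/4+\sqrt{1/16}=1/2$. By (7), every other period costs at least $\varepsilon/2$. $\square$

### 5.3. Value of Learning

**THEOREM 2.** *Let $0<f<1/(k+1)$ and $L\ge3$. Put $\kappa=k$ if the norm is curved and $\kappa=1$ otherwise. Then*

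$$R_T^0=\Omega(T^{1/2}),\qquad R_T^s=\Omega\big(T^{\frac{2\kappa+1}{3\kappa+2}}\big)\ \ (0<s<\infty),\qquad R_T^\infty=\Omega\big(T^{\frac{\kappa+1}{\kappa+2}}\big).$$

**PROOF.** Let the prior select $\theta_0$ with probability $1/2$, and otherwise $\theta_x$ with $x$ uniform. A policy whose regret under $\theta_0$ exceeds $\varepsilon T$ has Bayesian regret at least $\varepsilon T/2$. By Lemma 7, any other policy has Bayesian regret at least $\varepsilon T/8$, provided that (9) holds. We choose the parameters as follows, with a small constant $c_3>0$.

- If $s=\infty$, then $N=0$. Take $\omega=T^{-1/(\kappa+2)}$ and $\beta=c_3$.
- If $0<s<\infty$, survey costs count toward regret, so we may use $N=\varepsilon T/s$. Take $\omega=T^{-1/(3\kappa+2)}$ and $\beta=c_3\omega^\kappa$. The left side of (9) equals $c_3^2+c_1c_3^3/s$.
- If $s=0$, use $N=T$. Take $\omega=\omega_0$ and $\beta=c_3T^{-1/2}$.

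In each case (9) holds, and $\varepsilon T=c_1\beta\omega T$ has the stated order. $\square$

Theorems 1 and 2 establish Table 1. They also determine how large UHA's value of proactive learning can be.

**COROLLARY 1.** *If the norm is curved, $0<f<1/(k+1)$, and $L\ge3$, then*

$$\sup_\pi\big[v_T^0(\pi)-v_T^\infty(\pi)\big]=\tilde\Theta\big(T^{(k+1)/(k+2)}\big).$$

**PROOF.** The supremum lies between $R_T^\infty-R_T^0$ and $R_T^\infty$. $\square$

Inequality (10) is a quantitative counterpart of UHA's informativeness order. Finer assortments reveal more, but in this market their information grows at most in proportion to the profit they sacrifice. Curvature lowers the rate of exchange by a factor of $\omega^{k-1}$.

**EXAMPLE 2.** Consider three attributes with Euclidean distance, under the assumptions of Theorem 2. Relying on sales costs about $T^{4/5}$ in the worst case. Surveying about $T^{7/11}$ consumers lowers the total loss, survey costs included, to about $T^{7/11}$. With city-block distance, about $T^{3/5}$ surveys give a total loss of the same order, and this exponent is unchanged by further attributes.

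## 6. Extensions

In the first two extensions, the assumptions of Theorem 2 hold. The norm is either polyhedral, with $\kappa=1$, or curved and regular, with $\kappa=k$.

**A Budget for Surveys.** Suppose that surveys are free, but their expected number may not exceed $N$ under any $\theta$, where $T^{3/5}\le N\le T$. The worst-case regret is then

$$\tilde\Theta\Big(\sqrt T\,(T/N)^{\kappa/(2\kappa+2)}\Big).$$

For the upper bound, use (5) with $s=0$ and $\lambda=N/T$. Its last term is absorbed because $\lambda\ge T^{-2/5}$. For the lower bound, repeat the proof of Theorem 2 with $\omega=\omega_0(N/T)^{1/(\kappa+1)}$ and $\beta=c_3(N\omega)^{-1/2}$.

**Surveys Without Sales Data.** Suppose that $0<s<\infty$ and that the firm bases all decisions on survey answers alone. In the proof of Lemma 7, purchases can then be omitted from the history, and condition (9) becomes $\beta^2N\omega\le c_2$. Taking $\omega=\omega_0$ and $\beta=c_3T^{-1/3}$ shows that such a firm has worst-case regret $\Omega(T^{2/3})$. By Theorem 2, so does a firm that uses only sales. Since $(2\kappa+1)/(3\kappa+2)<2/3$, combining the sources improves on either by a power of $T$.

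**Larger Markets.** Let a fixed number $m$ of consumers arrive in each period, and measure profits and fixed costs per consumer. The policies of §4 may ignore all but the first consumer of each period. In §5, the bound (10) is multiplied by $m$, and the bound per survey is unchanged. All exponents remain the same.

## 7. Conclusion

We have studied what it costs to learn an arbitrary distribution of tastes while positioning and pricing products. With smooth trade-offs between attributes, each additional attribute raises the worst-case exponent of learning from sales. With polyhedral trade-offs, the exponent stays at or below $3/4$. For all the norms in Table 1, a vanishing fraction of paid surveys, combined with sales, brings it below $2/3$.

One entry of Table 1 remains open. For general polyhedral norms with sales alone, including the city-block norm with three or more attributes, we have not determined the exponent within $[2/3,3/4]$. Our results also concern information and not computation: we do not claim that posterior sampling can be implemented efficiently for every prior. Finally, we have assumed that the norm is known. Given its influence on the cost of learning, a natural next problem is to learn it together with the tastes.

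## References

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-bandit: A dynamic learning approach to assortment selection. *Oper. Res.* 67(5):1453–1485.

Balcan M-F, Blum A, Hartline JD, Mansour Y (2008) Reducing mechanism design to algorithm design via machine learning. *J. Comput. System Sci.* 74(8):1245–1270.

Basu S (2010) Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.* 100(2):405–428.

Beck J, Chen WWL (1987) *Irregularities of Distribution* (Cambridge University Press, Cambridge, UK).

Besbes O, Muharremoglu A (2013) On implications of demand censoring in the newsvendor problem. *Management Sci.* 59(6):1407–1424.

Caro F, Gallien J (2007) Dynamic assortment with demand learning for seasonal consumer goods. *Management Sci.* 53(2):276–292.

Castiglioni M, Lunghi A, Marchesi A (2026) The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. Preprint.

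Cesa-Bianchi N, Lugosi G, Stoltz G (2005) Minimizing regret with label efficient prediction. *IEEE Trans. Inform. Theory* 51(6):2152–2162.

den Boer AV, Chen B, Wang Y (2024) Pricing and positioning of horizontally differentiated products with incomplete demand information. *Oper. Res.* 72(6):2446–2466.

Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete Comput. Geom.* 2:127–151.

Kleinberg R, Leighton T (2003) The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *Proc. 44th IEEE Sympos. Foundations Comput. Sci.*, 594–605.

Kleinberg R, Slivkins A, Upfal E (2008) Multi-armed bandits in metric spaces. *Proc. 40th ACM Sympos. Theory Comput.*, 681–690.

Lugosi G, Markakis MG, Neu G (2017) On the hardness of inventory management with censored demand data. Preprint, arXiv:1710.05739.

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *J. Machine Learn. Res.* 17(68):1–30.

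Sauré D, Zeevi A (2013) Optimal dynamic assortment planning with demand learning. *Manufacturing Service Oper. Management* 15(3):387–404.

Seldin Y, Bartlett P, Crammer K, Abbasi-Yadkori Y (2014) Prediction with limited advice and multiarmed bandits with paid observations. *Proc. 31st Internat. Conf. Machine Learn.*, 280–287.

Shepard RN (1964) Attention and the metric structure of the stimulus space. *J. Math. Psych.* 1(1):54–87.

Stein EM (1993) *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals* (Princeton University Press, Princeton, NJ).

Ulu C, Honhon D, Alptekinoğlu A (2012) Learning consumer tastes through dynamic assortments. *Oper. Res.* 60(4):833–849.

Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9(4):1051–1094.

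Zhang T (2005) Learning bounds for kernel regression using effective data dimensionality. *Neural Comput.* 17(9):2077–2098.
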